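# Finite Length of Bounded Descent Trajectories for Quasiconvex Minimization on a Locally Finite Union of Convex Sets in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimum of a family of quasiconvex functions on $\mathbb R^n$ with locally finite domains. The main example is a quasiconvex objective restricted to a closed, locally finite union of closed convex sets. We prove that every proximal sequence, and every descent curve satisfying an angle condition, either tends to infinity or has finite length, however often it changes piece. For a bounded trajectory, the ratio of length to diameter is bounded in terms of the dimension, the angle constant and the number of pieces met. We also remove the Kurdyka–Łojasiewicz assumption from the standard finite length theorem for sufficient-decrease methods on all pieces that are lower semicontinuous, quasiconvex and weakly convex. The results are applied to finding local solutions of disjunctive programs and of bilevel programs with a linear lower level.

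**Keywords** Quasiconvex programming · Disjunctive programming · Descent methods · Finite length · Nonconvex constraint set

## 1 Introduction

We study descent methods for the problem

$$(\mathrm P)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in C=\bigcup_{j\in J}C_j,$$

where $f$ is quasiconvex and $C\subset\mathbb R^n$ is a closed, locally finite union of closed convex sets. Disjunctions, cardinality constraints, linear complementarity constraints and linear lower level problems all produce such sets. Aussel and Ye [4] studied the existence of local solutions of (P). We ask whether descent reaches them, and how far it has to travel.

Two theories give finite length of descent trajectories. The first rests on the Kurdyka–Łojasiewicz (KL) inequality [2, 15]. It covers semialgebraic data, but the inequality can fail even for a smooth convex function of two variables [7].

The second rests on convexity. Manselli and Pucci [17] bounded the length of steepest descent curves of quasiconvex functions by means of the mean width of the convex hull of the remaining trajectory. This led to the theory of self-contracted curves [9–11, 16, 18] and to length bounds for convex optimization algorithms [6, 14]. These arguments use the fact that the trajectory keeps approaching each of its future points, which already fails on a union of two segments. For unions of convex sets and minima of convex functions, convergence of projection and proximal methods has been obtained from local Fejér monotonicity [1, 5, 12]. That property does not by itself bound the length.

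We prove a finite length theorem for (P) and, more generally, for minima of quasiconvex functions with locally finite domains. A descent trajectory that lies in a set of diameter $D$ meeting $k$ of these domains has length at most

$$(210\,n^3\kappa k)^{2^{n-1}}D .$$

Here $\kappa\ge1$ measures the departure from steepest descent, as specified in Definitions 2.2 and 2.3. No smoothness, tameness or constraint qualification is required, and the trajectory may change piece infinitely often.

The difficulty is that the visits to one piece are interrupted by visits to the others, and the total progress of an interrupted descent cannot be bounded by its diameter (Example 3.1). We show that this progress is nevertheless *sublinear in the length of the whole trajectory* (Proposition 3.1). Sublinear bounds can be added over the pieces, and the theorem follows.

Section 2 fixes the definitions. Section 3 contains the main theorem and its proof. Section 4 treats algorithms, disjunctive programs and bilevel programs.

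## 2 Preliminaries and Definitions

The space $\mathbb R^n$ carries the Euclidean norm $\|\cdot\|$, with open balls $B(x,r)$ and closed balls $\overline B(x,r)$. We put $\operatorname{dist}(x,\emptyset)=+\infty$. The function $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere. A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *quasiconvex* if all the sets $S_a(f)=\{x:f(x)\le a\}$ are convex.

We write $\partial f$ for the limiting subdifferential. A function $f$ is *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex. If such a function is lower semicontinuous (lsc), then

$$f(y)\ge f(x)+\langle w,y-x\rangle-\tfrac\rho2\|y-x\|^2\qquad\forall w\in\partial f(x),\ \forall y.\tag{1}$$

We work under the following assumption.

**(A)** $F=\min_{j\in J}f_j$, where the *pieces* $f_j:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are quasiconvex and each bounded set meets only finitely many of the sets $\operatorname{dom}f_j$.

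For $x\in\operatorname{dom}F$, the set of *active* indices is $J(x)=\{j:f_j(x)=F(x)\}$.

**Definition 2.1** ([4]) A set $C=\bigcup_{\tau}C_\tau$ is a *locally finite union* of the sets $C_\tau$ if every point of $C$ has a neighbourhood in which $C$ coincides with the union of finitely many of them.

**Proposition 2.1** *Let $C\subset\mathbb R^n$ be closed and a locally finite union of closed convex sets. Then $C=\bigcup_jC_j$ with closed convex sets $C_j$, of which only finitely many meet any bounded set. Hence, if $f$ is quasiconvex, $F=f+\iota_C$ satisfies* (A) *with $f_j=f+\iota_{C_j}$.*

*Proof* Tile $\mathbb R^n$ by closed unit cubes. The part of $C$ in each cube is compact, so finitely many of the given convex sets cover it. Intersect those sets with the cube. □

**Lemma 2.1** *Let $F=\min_jf_j$, where the $f_j$ are lsc and each bounded set meets only finitely many of their domains. Then $F$ is lsc and $\partial F(x)\subset\bigcup_{j\in J(x)}\partial f_j(x)$.*

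*Proof* Locally, $F$ is a finite minimum of lsc functions, so it is lsc. Let $w=\lim w_m$, where $w_m$ is a Fréchet subgradient of $F$ at $x_m$, $x_m\to x$ and $F(x_m)\to F(x)$. Along a subsequence, one index $j$ is active at every $x_m$. Since $f_j\ge F$, each $w_m$ is a Fréchet subgradient of $f_j$ at $x_m$. Moreover $F(x)\le f_j(x)\le\lim f_j(x_m)=F(x)$. Thus $j\in J(x)$ and $w\in\partial f_j(x)$. □

For a sequence $(x_i)_{i\ge0}$ we write $d_i=\|x_{i+1}-x_i\|$. Its *length* is $\sum_id_i$. A sequence of finite length converges.

**Definition 2.2** Let $\kappa\ge1$. A sequence $(x_i)$ in $\operatorname{dom}F$ is a *$\kappa$-descent sequence with error $E<\infty$* if $F(x_i)$ is nonincreasing and, for $i\ge1$, there are $j_i\in J(x_i)$ and $e_i\ge0$ with $\sum_ie_i\le E$ such that

$$d_i\le\kappa h_i+\tfrac12d_{i-1}+e_i,\qquad\text{where } h_i=\operatorname{dist}\big(x_i,S_{F(x_{i+1})}(f_{j_i})\big).\tag{2}$$

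Thus $h_i$ is the distance needed to achieve the same decrease on an active piece. The last two terms in (2) accommodate the methods of Sect. 4.

For curves we use normal cones to sublevel sets, as is customary in quasiconvex analysis (see [3, 10]):

$$N_j(x)=\{\nu:\langle\nu,y-x\rangle\le0\ \ \forall y\in S_{f_j(x)}(f_j)\}.$$

**Definition 2.3** Let $\kappa\ge 1$ and $0<T\le\infty$. A locally absolutely continuous curve $\gamma:[0,T)\to\operatorname{dom}F$ is a *$\kappa$-descent curve* if $F\circ\gamma$ is nonincreasing and, for almost every $t$ with $\gamma'(t)\ne0$, there are $j\in J(\gamma(t))$ and a unit vector $\nu\in N_j(\gamma(t))$ such that

$$\|\gamma'(t)\|\le-\kappa\langle\nu,\gamma'(t)\rangle.\tag{3}$$

**Remark 2.1** The case $\kappa=1$ is steepest descent on an active piece. Suppose that the pieces in (A) are lsc and weakly convex. Applying (1) at the points $x+t(y-x)$ and letting $t\downarrow0$ gives $\partial f_j(x)\subset N_j(x)$. By Lemma 2.1, every solution of $\gamma'\in-\partial F(\gamma)$ along which $F$ does not increase is then a $1$-descent curve.

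## 3 Main Finite Length Result

Set

$$\alpha=2^{1-n},\qquad c_n=50\,n^{5/2},\qquad M(n,\kappa,k)=(210\,n^3\kappa k)^{2^{n-1}}.$$

**Theorem 3.1** *Assume* (A) *and let $\kappa\ge1$.*

(i) *Let $U\subset\mathbb R^n$ be a set of diameter $D<\infty$ that meets at most $k$ of the sets $\operatorname{dom}f_j$, and put $M=M(n,\kappa,k)$. Every $\kappa$-descent curve in $U$ has length at most $MD$. Every $\kappa$-descent sequence in $U$ with error $E$ has length at most $\max\{MD,4E\}$.*

(ii) *Every $\kappa$-descent curve either has finite length or satisfies $\|\gamma(t)\|\to\infty$ as $t\to T$. A $\kappa$-descent sequence has finite length whenever it has a bounded subsequence along which $d_i\to0$.*

The following consequence has a step condition that does not refer to the pieces.

**Corollary 3.1** *Assume* (A)*, let $\kappa\ge1$, and let $(x_i)\subset\operatorname{dom}F$ satisfy*

$$F(x_{i+1})\le F(x_i),\qquad d_i\le\kappa\operatorname{dist}\big(x_i,S_{F(x_{i+1})}(F)\big)\qquad\forall i.\tag{4}$$

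*Then either $\|x_i\|\to\infty$, or the sequence has finite length. If it lies in a set $U$ as in Theorem* 3.1(i)*, its length is at most $M(n,\kappa,k)D$.*

*Proof* Since $f_j\ge F$, condition (4) implies (2) with $e_i=0$ for any active index. If $\|x_i\|\not\to\infty$, take a convergent subsequence $(x_{i_m})$. By (4), $d_{i_m}\le\kappa\|x_{i_m}-x_{i_{m+1}}\|\to0$. Theorem 3.1 now applies. □

**Remark 3.1** Neither local finiteness nor finite dimension can be dropped from Theorem 3.1.

(a) In $\mathbb R^2$, let $x_i=(1/(i+1),(-1)^i)$. Let $f_i$ be the first coordinate on the segment $[x_i,x_{i+1}]$ and $+\infty$ elsewhere. With $j_i=i$ we have $d_i=h_i$, but the bounded sequence $(x_i)$ does not converge.

(b) In $\ell_2$, let $K_i$ consist of the vectors whose first $i$ coordinates are $1,\frac12,\dots,\frac1i$. The function $F(x)=\inf\{1/(i+1):x\in K_i\}$ is quasiconvex. The bounded sequence $x_i=(1,\dots,\frac1i,0,\dots)$ has $d_i=h_i=1/(i+1)$, so its length is infinite.

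The next example shows why the pieces cannot be handled one at a time.

**Example 3.1** Let $m\ge4$, $N=m^3$, and

$$x_i=r_i\Big(\cos\frac{2\pi i}m,\ \sin\frac{2\pi i}m\Big),\qquad r_i=2-\frac i{m^3},\qquad0\le i\le N.$$

Put $K_i=\operatorname{conv}\{x_i,\dots,x_N\}$. For $l>i$, the component of $x_l$ in the direction of $x_i$ is at most $r_i-m^{-2}$ if $m$ divides $l-i$. Otherwise it is at most $r_i\cos(2\pi/m)\le r_i-8m^{-2}$. Hence $\operatorname{dist}(x_i,K_{i+1})\ge m^{-2}$. These distances add up to at least $m$, although the diameter is at most $4$.

Moreover $4/m\le d_i\le14/m$, so the length lies between $4m^2$ and $14m^2$. The sequence, continued as a constant, satisfies (4) with $\kappa=14m$ for the quasiconvex function equal to $-\max\{i:x\in K_i\}$ on $K_0$ and to $+\infty$ elsewhere. Thus the exponent of $\kappa$ in Theorem 3.1 is optimal for $n=2$. We make no such claim for $n\ge3$.

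Theorem 3.1 rests on the following inequality, which holds for arbitrary points. By Example 3.1, its exponents are optimal in the plane.

**Proposition 3.1** *Let $x_0,\dots,x_N\in\mathbb R^n$ form a set of diameter $D$, and let $L=\sum_{i<N}\|x_{i+1}-x_i\|$. Then*

$$\sum_{i=0}^{N-1}\operatorname{dist}\big(x_i,\operatorname{conv}\{x_{i+1},\dots,x_N\}\big)\le c_nL^{1-\alpha}D^{\alpha}.\tag{5}$$

*Proof* As in [17], we follow the support functions $\sigma_i(p)=\max_{l\ge i}\langle p,x_l\rangle$ of the convex hulls of the tails. In place of averaging over all $p$, we restrict $p$ to grids of decreasing dimension.

Assume $D>0$. Let $L_1$ and $D_1$ be the length and the diameter in the norm $\|\cdot\|_1$, so that $D_1\le L_1$. An *$m$-slice* is a subset $Q$ of $[-1,1]^n$ obtained by fixing $n-m$ coordinates. Define

$$\psi_i^Q(y)=\max_{p\in Q}\big(\langle p,y\rangle-\sigma_i(p)\big),\qquad G(Q)=\sum_{i=0}^{N-1}\big(\psi^Q_{i+1}(x_i)-\psi^Q_i(x_i)\big).$$

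Each $\psi_i^Q$ is convex and $1$-Lipschitz for $\|\cdot\|_1$, and

$$\psi_i^Q\le\psi_{i+1}^Q,\qquad-D_1\le\psi_i^Q(x_i)\le0,\qquad\psi_N^Q(x_N)=0.\tag{6}$$

In particular, all terms of $G(Q)$ are nonnegative. For any functions $u_0,\dots,u_N$,

$$\sum_{i<N}\big(u_{i+1}(x_i)-u_i(x_i)\big)=u_N(x_N)-u_0(x_0)+\sum_{i<N}\big(u_{i+1}(x_i)-u_{i+1}(x_{i+1})\big).\tag{7}$$

Let $g_m$ be the supremum of $G(Q)$ over all $m$-slices. By (6) and (7), $g_m\le D_1+L_1\le2L_1$. Also $G(\{p\})=\sigma_0(p)-\sigma_N(p)$, so $g_0\le D_1$.

*Step 1: restriction to a grid.* Let $Q$ be an $m$-slice with $m\ge1$, and let $q\ge1$ be an integer. Let $\mathcal R$ be the family of the $m(q+1)$ slices obtained by fixing one free coordinate of $Q$ at one of the values $-1+2s/q$, $s=0,\dots,q$. Their union $\Sigma$ divides $Q$ into closed cubical cells of side $2/q$ and contains the relative boundary of each cell. Put

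$$\chi_i=\max_{R\in\mathcal R}\psi_i^R,\qquad\Delta_i=\psi_i^Q-\chi_i\ge0.$$

We claim that $\Delta_i$ is $(2/q)$-Lipschitz for $\|\cdot\|_1$.

Fix $y$ and consider the concave function $\phi(p)=\langle p,y\rangle-\sigma_i(p)$. Let $p$ maximize $\phi$ on $Q$, let $p'$ maximize it on $\Sigma$, and let $Z$ be a cell containing $p$. The segment $[p,p']$ contains a point $p''\in Z\cap\Sigma$: take $p'$ if $p'\in Z$, and a point of the relative boundary of $Z$ otherwise. By concavity, $\phi(p'')\ge\phi(p')$, so $p''$ also maximizes $\phi$ on $\Sigma$. Therefore

$$p\in\partial\psi_i^Q(y),\qquad p''\in\partial\chi_i(y),\qquad\|p-p''\|_\infty\le2/q .$$

On a line with direction $v$, the convex functions $\psi_i^Q$ and $\chi_i$ are Lipschitz and almost everywhere differentiable. Where both derivatives exist, they differ by $\langle p-p'',v\rangle$, which is at most $2\|v\|_1/q$ in absolute value. Integration proves the claim.

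*Step 2: a recursion.* Since every increment $\psi_{i+1}^R-\psi_i^R$ is nonnegative,

$$\chi_{i+1}-\chi_i\le\sum_{R\in\mathcal R}\big(\psi^R_{i+1}-\psi^R_i\big).$$

Next apply (7) to $u_i=\Delta_i$. We have $\Delta_N(x_N)=0$ and $\Delta_0\ge0$, so by Step 1 the right-hand side is at most $2L_1/q$. As $\psi_i^Q=\chi_i+\Delta_i$, we obtain

$$g_m\le m(q+1)\,g_{m-1}+\frac{2L_1}q\qquad\text{for all integers }q\ge1.\tag{8}$$

*Step 3: solving the recursion.* Let

$$b_m=(25nL_1)^{1-2^{-m}}D_1^{\,2^{-m}},$$

so that $b_0=D_1$ and $b_m=5\sqrt{nL_1b_{m-1}}$. We show by induction that $g_m\le b_m$. Put $s=\sqrt{L_1/(nb_{m-1})}$. If $s<1$, then $g_m\le2L_1\le b_m$. If $s\ge1$, take $q=\lceil s\rceil$. Then $q+1\le3s$, and (8) gives

$$g_m\le3nsb_{m-1}+2L_1/s=b_m .$$

*Step 4: conclusion.* Let $\delta_i$ be the $i$th distance in (5), and suppose that $\delta_i>0$. There is a unit vector $u$ with $\langle u,x_i\rangle-\sigma_{i+1}(u)=\delta_i$. The vector $u/\|u\|_\infty$ lies in a facet $Q$ of $[-1,1]^n$, and $\|u\|_\infty\le1$. By homogeneity and (6),

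$$\delta_i\le\psi^Q_{i+1}(x_i)\le\psi^Q_{i+1}(x_i)-\psi^Q_i(x_i).$$

The cube has $2n$ facets, each an $(n-1)$-slice. Hence

$$\sum_i\delta_i\le2n\,b_{n-1}\le50n^2L_1^{1-\alpha}D_1^\alpha .$$

Finally, $L_1\le\sqrt nL$ and $D_1\le\sqrt nD$. □

In the next two lemmas, (A) holds and $U$ is a set of diameter at most $D<\infty$ that meets at most $k$ of the domains.

**Lemma 3.1** *Let $(x_i)$, $j_i$ and $h_i$ be as in Definition* 2.2*. Let $I$ be a finite set of indices $i\ge1$ with $x_i\in U$. Let $L_I$ be the length of the polygon through the points $x_i$, $i\in I$, taken in order. Then*

$$\sum_{i\in I}\min\{h_i,D\}\le k\big(c_nL_I^{1-\alpha}D^\alpha+D\big).$$

*Proof* Split $I$ into at most $k$ classes according to the value of $j_i$. If $i<l$ belong to the class of $j$, then

$$f_j(x_l)=F(x_l)\le F(x_{i+1}).$$

By quasiconvexity, $S_{F(x_{i+1})}(f_j)$ contains the convex hull of the points of this class that come after $x_i$. So $h_i$ is at most the distance from $x_i$ to that hull. The polygon of each class has length at most $L_I$. Apply Proposition 3.1 to each class, and bound the term of its last point by $D$. □

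**Lemma 3.2** *Let $\gamma$ be a $\kappa$-descent curve that stays in $U$ during $m$ disjoint compact intervals of $[0,T)$. Its total length $\Lambda$ on these intervals satisfies*

$$\Lambda\le4\kappa k\,c_n\big(\Lambda+(m-1)D\big)^{1-\alpha}D^\alpha .$$

*Proof* Assume $\Lambda>0$. Let $W$ be the set of interior points $s$ of the given intervals such that $\gamma'(s)$ exists and is nonzero, $s$ is a Lebesgue point of $\|\gamma'\|$, and (3) holds at $s$. For each $s\in W$, choose $j(s)$ and $\nu(s)$ as in (3), and put $W_j=\{s\in W:j(s)=j\}$.

All but countably many $s\in W_j$ are limits of points $r<s$ of $W_j$. For such $s$, and for $r\in W_j$ close enough to $s$ on the left, $[r,s]$ lies in one of the given intervals and

$$\int_r^s\|\gamma'\|\le2\kappa\,\langle\nu(s),\gamma(r)-\gamma(s)\rangle.\tag{9}$$

Indeed, after division by $s-r$, the left-hand side tends to $\|\gamma'(s)\|>0$, and the right-hand side tends to at least twice this number.

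These intervals $[r,s]$ form a Vitali cover of $W$ up to a countable set, and $\int_W\|\gamma'\|=\Lambda$. By the Vitali covering theorem, finitely many disjoint ones carry length at least $\Lambda/2$.

Fix $j$, and let $[r_1,s_1],\dots,[r_l,s_l]$ be the selected intervals with endpoints in $W_j$, in increasing order. Consider the list

$$\gamma(r_1),\dots,\gamma(r_l),\gamma(s_l).$$

Every point $y$ that follows $\gamma(r_i)$ in this list satisfies $f_j(y)=F(y)\le F(\gamma(s_i))=f_j(\gamma(s_i))$. Hence $\langle\nu(s_i),y-\gamma(s_i)\rangle\le0$. The distance from $\gamma(r_i)$ to the convex hull of the later points is therefore at least $\langle\nu(s_i),\gamma(r_i)-\gamma(s_i)\rangle$.

The polygon through the list has length at most $\Lambda+(m-1)D$. Apply Proposition 3.1, use (9), and sum over the at most $k$ values of $j$. □

*Proof of Theorem 3.1* (i) For a curve, apply Lemma 3.2 with $m=1$ on any compact subinterval. This gives $\Lambda\le(4\kappa kc_n)^{1/\alpha}D\le MD$.

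For a sequence, fix $N$ and let $L=\sum_{i<N}d_i$. Since $d_i\le D$ and $\kappa\ge1$, inequality (2) remains true with $\min\{h_i,D\}$ in place of $h_i$. Summing it over $1\le i<N$ and using Lemma 3.1, we get

$$L-d_0\le\kappa k\big(c_nL^{1-\alpha}D^\alpha+D\big)+\tfrac12L+E.$$

If $L\le\max\{D,4E\}$, there is nothing to prove. Otherwise $E\le L/4$ and $d_0\le D\le L^{1-\alpha}D^\alpha$, so

$$\tfrac14L\le\kappa k(c_n+2)L^{1-\alpha}D^\alpha .$$

Since $4(c_n+2)\le210n^3$, this yields $L\le MD$. Now let $N\to\infty$.

(ii) By (i), it suffices to prove boundedness.

Suppose that a curve is unbounded but does not tend to infinity. For some $R>0$, there are infinitely many disjoint compact intervals during which it stays in $U=\overline B(0,2R)$ and passes from $\overline B(0,R)$ to the boundary of $U$. Let $k$ be the number of domains that meet $U$. The total length $\Lambda$ on $m$ of these intervals is at least $mR$. Lemma 3.2, with $D=4R$, gives

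$$\Lambda\le4\kappa k\,c_n(5\Lambda)^{1-\alpha}(4R)^\alpha .$$

This bounds $\Lambda$ independently of $m$, a contradiction.

Now suppose that a sequence is unbounded and has a subsequence in $\overline B(0,R)$ along which $d_i\to0$. Let $U$ and $k$ be as above. There are infinitely many disjoint blocks of indices $\{a,\dots,b\}$, with $1\le a<b$, such that

$$\|x_a\|\le R,\qquad d_a+\sum_{i>a}e_i\le\frac R4,\qquad x_a,\dots,x_b\in U,\qquad x_{b+1}\notin U.$$

Put $d_i'=\min\{d_i,4R\}$ and $h_i'=\min\{h_i,4R\}$. For one block let $\ell=\sum_{i=a}^bd_i'$. Then $\ell\ge R$, and $d_i'=d_i$ for $a\le i<b$. Hence (2) gives

$$d_i'\le\kappa h_i'+\tfrac12d_{i-1}'+e_i\qquad(a<i\le b).$$

Summation yields $\ell\le\kappa\sum_{i=a}^bh_i'+\ell/2+R/4$, and therefore $\ell\le4\kappa\sum_{i=a}^bh_i'$.

Let $I$ be the union of $m$ blocks, and let $\Lambda\ge mR$ be the sum of their numbers $\ell$. Then $L_I\le\Lambda+4Rm\le5\Lambda$. By Lemma 3.1,

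$$\Lambda\le4\kappa k\big(c_n(5\Lambda)^{1-\alpha}(4R)^\alpha+4R\big).$$

This is impossible for large $m$. □

**Remark 3.2** In the proof of (i) for sequences, quasiconvexity of $f_{j_i}$ is not needed at the indices where (2) holds without the term $\kappa h_i$. Such indices can be left out of $I$ in Lemma 3.1.

## 4 Applications

Whenever a trajectory is bounded, $D$ denotes the diameter of a bounded set containing it, and $k$ bounds the number of domains that this set meets.

### 4.1 Proximal and Sufficient-Decrease Methods

We begin with two methods that satisfy (4). The first is local search in a ball of fixed radius, studied under the name of ball-proximal method in [13].

**Theorem 4.1** *Assume* (A) *and let $x_0\in\operatorname{dom}F$.*

(i) *Suppose that the pieces are lsc, and fix $r>0$. Among the minimizers of $F$ on $\overline B(x_i,r)$, let $x_{i+1}$ be one nearest to $x_i$. Then either $\|x_i\|\to\infty$, or the sequence is bounded and reaches a local minimizer of $F$ in at most $1+M(n,1,k)D/r$ steps.*

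(ii) *Let $\lambda_i>0$, and let $|\cdot|_i$ be norms with $\|\cdot\|\le|\cdot|_i\le\kappa\|\cdot\|$. Suppose that*

$$x_{i+1}\in\operatorname*{arg\,min}_y\Big(F(y)+\frac{|y-x_i|_i^2}{2\lambda_i}\Big)\qquad\forall i.$$

*Then either $\|x_i\|\to\infty$, or the sequence converges and has length at most $M(n,\kappa,k)D$. In the second case, if the pieces are lsc and convex and $\inf_i\lambda_i>0$, the limit is a local minimizer of $F$.*

*Proof* (i) The iterates exist because $F$ is lsc. Every $y$ with $F(y)\le F(x_{i+1})$ satisfies $\|y-x_i\|\ge d_i$. So Corollary 3.1 applies with $\kappa=1$. In the bounded case, at most $M(n,1,k)D/r$ steps have length $r$. As soon as $d_i<r$, the point $x_{i+1}$ is interior to the ball on which it minimizes $F$, and it is a local minimizer.

(ii) Taking $y=x_i$ shows that $F(x_{i+1})\le F(x_i)$. If $F(y)\le F(x_{i+1})$, then

$$d_i\le|x_{i+1}-x_i|_i\le|y-x_i|_i\le\kappa\|y-x_i\|.$$

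So Corollary 3.1 applies again.

Under the additional assumptions, let $\bar x=\lim x_i$ and $\lambda=\inf\lambda_i$. Lower semicontinuity gives

$$F(\bar x)\le F(y)+\frac{\kappa^2}{2\lambda}\|y-\bar x\|^2\qquad\forall y.$$

By convexity, $\bar x$ minimizes every piece active at $\bar x$. Only finitely many other pieces take finite values near $\bar x$. Being lsc, they exceed $F(\bar x)$ on a neighbourhood of $\bar x$. □

For fixed $n$ and $k$, the number of steps in (i) is linear in $D/r$, whereas a packing argument gives only the order $(D/r)^n$.

Attouch, Bolte and Svaiter [2] showed that many gradient, splitting and block coordinate methods satisfy, for some $a,b>0$,

$$F(x_{i+1})+a\,d_i^2\le F(x_i),\qquad\exists\,w_{i+1}\in\partial F(x_{i+1}):\ \|w_{i+1}\|\le b\,d_i.\tag{10}$$

They deduce finite length from the KL property of $F$. We show that this property is needed only for the pieces that are not covered by Theorem 3.1.

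We use the KL property through the following consequence [8, Lemma 6]. Let $g$ be a proper lsc KL function with constant value $v$ on a compact set $\Omega$. Then there are $\varepsilon,\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$, of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that

$$\varphi'\big(g(x)-v\big)\operatorname{dist}\big(0,\partial g(x)\big)\ge1\tag{11}$$

whenever $\operatorname{dist}(x,\Omega)<\varepsilon$ and $v<g(x)<v+\eta$.

**Theorem 4.2** *Let $F=\min_jf_j$ on $\mathbb R^n$, where the $f_j$ are proper and lsc and each bounded set meets only finitely many of their domains. Let $\rho\ge0$, and assume that each $f_j$ is of one of the following types:*

(a) *quasiconvex and $\rho$-weakly convex;*

(b) *a KL function whose domain is closed and which is continuous on that domain.*

*Then every bounded sequence in $\operatorname{dom}F$ that satisfies* (10) *has finite length.*

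*If all pieces are of type* (a)*, then every sequence in $\operatorname{dom}F$ that satisfies* (10) *either tends to infinity or is bounded. In the bounded case,*

$$\sum_id_i\le MD,\qquad\min_{1\le i\le N}\|w_i\|\le\frac{bMD}N,$$

*where $M=M(n,\kappa,k)$ and $\kappa=\max\{1,\ b/(2a)+\sqrt{\rho/(2a)}\}$.*

*Proof* By Lemma 2.1, for $i\ge1$ we can choose $j_i\in J(x_i)$ with $w_i\in\partial f_{j_i}(x_i)$.

Suppose that $f_{j_i}$ is of type (a). For $y\in S_{F(x_{i+1})}(f_{j_i})$, inequalities (10) and (1) give

$$a\,d_i^2\le f_{j_i}(x_i)-f_{j_i}(y)\le b\,d_{i-1}\|y-x_i\|+\tfrac\rho2\|y-x_i\|^2 .$$

Hence, if $h_i$ is finite,

$$d_i\le\sqrt{\tfrac ba\,d_{i-1}h_i}+\sqrt{\tfrac\rho{2a}}\,h_i\le\tfrac12d_{i-1}+\kappa h_i .$$

So (2) holds with $e_i=0$. It holds trivially if $h_i=+\infty$.

Assume first that all pieces are of type (a) and that $\|x_i\|\not\to\infty$. The lsc function $F$ is bounded below along a bounded subsequence. Thus $F(x_i)$ has a finite limit, and $d_i\to0$ by (10). Theorem 3.1 gives boundedness and the length estimate. The estimate for $w_i$ follows from $\sum_i\|w_i\|\le b\sum_id_i$.

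In the general case, let the sequence be bounded and put $v=\lim F(x_i)\in\mathbb R$. We may assume that $F(x_i)>v$ for all $i$, since otherwise the sequence is eventually constant. Only finitely many indices occur among the $j_i$.

Let $f_j$ be a piece of type (b) that occurs infinitely often, and let $\Omega$ be the set of cluster points of the corresponding iterates. Then $\Omega$ is compact and $f_j=v$ on $\Omega$. Take $\varphi$ as in (11). For large $i$ with $j_i=j$, set

$$\theta_i=\varphi\big(F(x_i)-v\big)-\varphi\big(F(x_{i+1})-v\big).$$

As in [2], concavity together with (10) and (11) gives $a\,d_i^2\le b\,d_{i-1}\theta_i$. Therefore

$$d_i\le\tfrac12d_{i-1}+e_i,\qquad e_i=\frac b{2a}\theta_i .$$

These errors are summable, because the $\theta_i$ are terms of a convergent telescoping series with nonnegative terms. At the finitely many remaining indices belonging to pieces of type (b), take $e_i=d_i$. Theorem 3.1(i) and Remark 3.2 complete the proof. □

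### 4.2 Disjunctive Programming

Consider the disjunctive program

$$(\mathrm{DP})\qquad\min\ f(x)\quad\text{s.t.}\quad u_l(x)\le0,\ \ l=1,\dots,p,\qquad\min_{j\in J}g_j(x)\le0,$$

with lsc quasiconvex data on $\mathbb R^n$. If $J$ is finite, its feasible set is a finite union of closed convex sets. For infinite $J$, a sufficient condition for local finiteness is given in [4, Proposition 4.1]. Whenever the feasible set is a closed locally finite union, (DP) is an instance of (P), and Proposition 2.1 allows us to apply Theorem 4.1.

For smooth objectives we can also treat the projected gradient method. We write $P_C(x)$ for the set of points of $C$ nearest to $x$.

**Theorem 4.3** *Let $C\subset\mathbb R^n$ be closed and a locally finite union of closed convex sets, decomposed as in Proposition* 2.1*. Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex with $\beta$-Lipschitz gradient, $\beta>0$. Let $x_0\in C$ and*

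$$x_{i+1}\in P_C\big(x_i-t_i\nabla f(x_i)\big),\qquad0<\underline t\le t_i\le\overline t<1/\beta .$$

*Then either $\|x_i\|\to\infty$, or the sequence has finite length and converges to some $\bar x\in C$. In the second case:*

(i) *the length is at most $M(n,\kappa,k)D$, with $\kappa$ depending only on $\beta,\underline t,\overline t$;*

(ii) *$\bar x$ is a local solution of* (P) *if $\nabla f(\bar x)\ne0$ or if $f$ is convex.*

*Proof* The pieces $f+\iota_{C_j}$ are lsc, quasiconvex and $\beta$-weakly convex. By the definition of $x_{i+1}$, for every $y\in C$,

$$\langle\nabla f(x_i),x_{i+1}-x_i\rangle+\frac{d_i^2}{2t_i}\le\langle\nabla f(x_i),y-x_i\rangle+\frac{\|y-x_i\|^2}{2t_i}.\tag{12}$$

Taking $y=x_i$ and using the Lipschitz continuity of $\nabla f$, we obtain the first condition in (10) with $a=(1/\overline t-\beta)/2$. The vector $(x_i-x_{i+1})/t_i-\nabla f(x_i)$ is a proximal normal to $C$ at $x_{i+1}$. Adding $\nabla f(x_{i+1})$ to it gives the second condition, with $b=\beta+1/\underline t$. Theorem 4.2 now yields the alternative and (i).

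Passing to the limit in (12), we find

$$0\le\langle\nabla f(\bar x),y-\bar x\rangle+\frac{\|y-\bar x\|^2}{2\underline t}\qquad\forall y\in C.$$

Hence $\langle\nabla f(\bar x),y-\bar x\rangle\ge0$ on every convex set $C_j$ that contains $\bar x$. These sets cover a neighbourhood of $\bar x$ in $C$. This proves (ii) for convex $f$.

Suppose instead that $\nabla f(\bar x)\ne0$, and let $f(y)<f(\bar x)$. For small $\varepsilon>0$, the point $y+\varepsilon\nabla f(\bar x)$ lies in $S_{f(\bar x)}(f)$. Quasiconvexity then gives

$$\langle\nabla f(\bar x),y-\bar x\rangle\le-\varepsilon\|\nabla f(\bar x)\|^2<0 .$$

So $y$ belongs to no set $C_j$ containing $\bar x$, and $\bar x$ is a local solution. □

For example, let $C$ be the set of vectors with at most $s$ nonzero coordinates. It is a union of $\binom ns$ subspaces, and the method is iterative hard thresholding. Theorem 4.3 applies even if the supports of the iterates never stabilize.

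### 4.3 Bilevel Programming

We end with the bilevel problem with linear lower level considered in [4, Sect. 4.2]:

$$(\mathrm{BL})\qquad\min\ f(x,y)\quad\text{s.t.}\quad g_l(x,y)\le0,\ \ l=1,\dots,p,\qquad y\in\operatorname*{arg\,min}_{y'}\{\langle c,y'\rangle:Ax+By'\le e\}.$$

Here $(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, $n=n_1+n_2$, and the lower level has $q$ constraints. Let $C$ be the feasible set of (BL).

**Corollary 4.1** *Let $f:\mathbb R^n\to\mathbb R$ and the functions $g_l$ be lsc and quasiconvex. Let $z_0\in C$, and suppose that $C\cap S_{f(z_0)}(f)$ has diameter $D<\infty$.*

(i) *The local search of Theorem* 4.1(i) *for $F=f+\iota_C$, started at $z_0$ with radius $r$, reaches a local solution of* (BL) *in at most $1+M(n,1,2^q)D/r$ steps.*

(ii) *If $f$ is convex with Lipschitz gradient, every projected gradient sequence from $z_0$, with steps as in Theorem* 4.3*, has finite length and converges to a local solution of* (BL)*.*

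*Proof* By linear programming duality, a feasible point of the lower level is optimal exactly when $-c$ is a nonnegative combination of the active rows of $B$. For each set $I$ of rows whose nonnegative combinations include $-c$, let $C_I$ be the set of points $(x,y)$ that satisfy all upper and lower level inequalities, with equality in the rows of $I$. These are at most $2^q$ closed convex sets, and their union is $C$.

Both methods remain in the bounded set $C\cap S_{f(z_0)}(f)$. Theorems 4.1 and 4.3 give the two assertions. □
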